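\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{Deterministic Decentralised Task Allocation\\ at the Optimal Ratio for Every Team Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Keywords:} multi-robot task allocation, submodular welfare, deterministic algorithms, consensus steps, evaluation lower bounds.

\begin{abstract}
This paper studies the decentralised allocation of $r$ tasks to $n$ robots whose objective functions are monotone and submodular. The Decreasing Threshold Task Allocation (DTTA) algorithm of Li, Shin and Tsourdos guarantees a ratio of $1/2-\epsilon$ with $O(\frac r\epsilon\ln\frac r\epsilon)$ evaluations per robot, and later deterministic algorithms reach $1-1/e-\epsilon$. We give a deterministic Increasing Price Task Allocation (IPTA) algorithm with ratio $\rho_n-\epsilon$, where $\rho_n=1-(1-1/n)^n>1-1/e$ is the best possible constant for $n$ robots. For fixed $\epsilon$, each robot makes $O(r)$ evaluations and the number of consensus steps is bounded independently of $r$. The hidden factor is $(1/\epsilon)^{O(1/\epsilon)}$. We also prove that this factor cannot be made polynomial: for every fixed $n\ge3$, any deterministic algorithm with ratio $\rho_n-\epsilon$ needs $2^{\Omega(1/\sqrt\epsilon)}$ evaluations.
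\end{abstract}

\section{Introduction}

A team of robots without a central planner has to decide for itself which member performs which task. The optimal decision is NP-hard to compute. An allocation algorithm is therefore judged by the fraction of the optimum that it guarantees, the objective function evaluations that it asks of each robot, and the consensus steps that it asks of the network. Throughout, there are $r$ tasks and $n\ge2$ robots with monotone submodular objective functions, and
\[
\rho_n=1-(1-1/n)^n .
\]

Greedy allocation guarantees one half of the optimum \cite{fnw}. Li, Shin and Tsourdos \cite{lst} used a decreasing threshold to let several robots acquire a task in the same consensus step. Their main theorem states that the resulting deterministic algorithm, DTTA, has an optimality bound of $1/2-\epsilon$ with $O(\frac r\epsilon\ln\frac r\epsilon)$ evaluations per robot. Each robot wins at most one task per step, so allocating all tasks takes at least $r/n$ steps.

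For randomised algorithms the best bound is known. Vondr\'ak \cite{v08} obtained $1-1/e$, and Feldman et al.\ \cite{fns} obtained $\rho_n$ in polynomial time. Mirrokni et al.\ \cite{msv} proved that any constant above $\rho_n$ requires exponentially many evaluations. Ganz Rozenman et al.\ \cite{poisson} reached $1-1/e-\epsilon$ with $nr\cdot\mathrm{poly}(1/\epsilon)$ evaluations in expectation.

Deterministic algorithms have lagged behind. Buchbinder and Feldman \cite{bf24} reached $1-1/e-\epsilon$ for all matroids by derandomising the local search of Filmus and Ward \cite{fw}, and later gave a deterministic relax-and-round method \cite{bf25}. Terao \cite{terao} reduced the cost of this bound to what is, in our notation, $nr\cdot\mathrm{polylog}(nr)\cdot2^{O(1/\epsilon)}$ evaluations. These algorithms are centralised, and their stated bound is below $\rho_n$ for every $n$. For three robots the two constants are $0.632$ and $19/27\approx0.704$. On the negative side, Jiang et al.\ \cite{jiang} proved a polynomial lower bound, with exponent $4/3$, for reaching exactly $1-1/e$ deterministically under a cardinality constraint.

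This leaves the question of how closely a deterministic team can approach $\rho_n$, and at what cost in computation and communication.

This paper proposes the Increasing Price Task Allocation (IPTA) algorithm. Theorem \ref{thm:main} shows that it achieves $\rho_n-\epsilon$. For fixed $\epsilon$ it uses $O(r)$ evaluations per robot and $O(n)$ consensus steps. It thus improves on \cite{lst} and \cite{terao} in both the bound and the dependence on $r$. The algorithm combines the labelled potential of \cite{bf24} with the longer time horizon of \cite{fns}. Its price rule comes from multi-pass streaming \cite{ck,flnsz}, and its rounding is related to that of \cite{bf25}. What is added is a table with several slots per task, which lets a local search pass $1-1/e$ and can be rounded in a number of steps independent of $r$.

The cost of IPTA grows exponentially as $\epsilon\to0$. Theorem \ref{thm:lower} shows that, for every fixed $n\ge3$, every deterministic algorithm with bound $\rho_n-\epsilon$ needs $2^{\Omega(1/\sqrt\epsilon)}$ evaluations, even a centralised one. In particular, the ratio $\rho_n$ of \cite{fns} cannot be attained deterministically with polynomially many evaluations, already for three robots. We know of no earlier result of this kind for submodular welfare.

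Section \ref{sec:pre} fixes the model. Section \ref{sec:alg} describes and analyses IPTA. Section \ref{sec:lower} builds an adversarial scenario and derives the lower bound, and Section \ref{sec:con} concludes. The appendix verifies that the objective functions of the scenario are monotone and submodular.

\section{Preliminaries}
\label{sec:pre}

This section collects the definitions and the two probabilistic facts used later. We write $[k]=\{1,\dots,k\}$.

\begin{defn}[Marginal gain]
For a set function $f$, let $\Delta f(X|S)=f(S\cup X)-f(S)$. Braces around a single element are omitted.
\end{defn}

\begin{defn}[Monotone submodularity]
The function $f$ is \emph{monotone submodular} if $\Delta f(X|S)\ge\Delta f(X|S')\ge0$ for all $X$ and all $S\subseteq S'$. It is \emph{normalised} if $f(\emptyset)=0$.
\end{defn}

\begin{defn}[Task allocation]
Let $\T$ be the set of $r$ tasks and $\A=[n]$ the set of robots. Robot $a$ has a normalised monotone submodular function $f_a$ on $\T$. For any $S\subseteq\T\times\A$, put
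\[
f(S)=\sum_{a\in\A}f_a(\{j:(j,a)\in S\}).
\]
The set $S$ is an \emph{allocation} if no task appears in it twice. An allocation of maximum value is denoted by $OPT$, and $f^*=f(OPT)$. An algorithm has \emph{optimality bound} $\rho$ if it always returns an allocation of value at least $\rho f^*$.
\end{defn}

\begin{defn}[Evaluation and consensus step]
An \emph{evaluation} returns $f_a(X)$ for one robot $a$ and one set $X\subseteq\T$. In a decentralised algorithm only robot $a$ may evaluate $f_a$. In a \emph{consensus step}, written $MaxCons$, every robot supplies a vector. All robots then learn the coordinatewise maximum, together with a short tag attached to each maximal entry.
\end{defn}

On a connected network, a consensus step is carried out by repeatedly exchanging maxima between neighbours. All ties below are broken in a fixed order.

Harris's inequality \cite{harris} concerns a random set whose elements are included independently. It states that two non-increasing functions of this set have non-negative covariance. Hence a non-decreasing and a non-increasing function have non-positive covariance. Hoeffding's inequality \cite{hoeffding} states that the average of $k$ independent variables in $[-1,1]$ differs from its mean by more than $s$ with probability at most $2e^{-ks^2/2}$.

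\section{Algorithms and Analysis}
\label{sec:alg}

This section first presents the price sweep (Algorithm \ref{alg:sweep}) and IPTA (Algorithm \ref{alg:ipta}), and then proves their guarantees.

\subsection{Algorithms}

IPTA has a bidding phase and an assignment phase. Let $\epsilon\in(0,1/2]$. The algorithm uses integers $M,L,K$ and a probability $q$, chosen in one of two ways.

\begin{itemize}
\item \emph{Setting I:} $M=1$, $L=K=\lceil2/\epsilon\rceil$ and $q=1$.
\item \emph{Setting II:} $M=\lceil12/\epsilon\rceil$, $L=M^2$, $K=10M$ and $q=1-e^{-t/M}$, where $t=-n\ln(1-1/n)\in(1,1.39]$. Note that $e^{-t}=1-\rho_n$.
\end{itemize}
In both settings, let $\nu=\epsilon/(8M)$ and $N=\lceil256LKM^3/\epsilon^2\rceil$.

Each task $j$ has $M$ \emph{slots} $s=(j,c)$, $c\in[M]$, and the slots are linearly ordered. A \emph{bid} $(s,a,l)$ consists of a slot, a robot and a \emph{label} $l\in[L]$. A \emph{table} is a set containing exactly one bid for each slot. For any set $S$ of bids and any $J\subseteq[L]$, define
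\[
S|_J=\{(j,a):((j,c),a,l)\in S\text{ for some }c\in[M],\ l\in J\}.
\]
Let $h_k(S)$ be the average of $f(S|_J)$ over the sets $J$ of size $k$. Put
\[
\theta=\frac{L}{L+M},\qquad b_k=\binom Lkq^k(1-q)^{L-k},\qquad
\alpha_k=\sum_{l=k}^Kb_l\,\theta^{\,l-k+1}\in[0,1],
\]
and $\zeta=\sum_{k>K}b_k$. The bidding phase increases the potential
\begin{equation}
g(S)=\sum_{k=1}^K\frac{\alpha_k}{k}\,h_k(S).
\end{equation}
The map $S\mapsto S|_J$ preserves unions, so $g$ is monotone submodular. Moreover, $g$ is a sum of one term per robot, and each term depends only on that robot's bids. A robot can therefore compute the marginal gain of its own bid by itself.

A sweep groups the slots into $L$ \emph{blocks} according to their labels in the input table. The robots outbid one another in turn, and the accepted bids are recorded separately for each block. Only the block whose prices have risen most is then updated. Robot $a$ needs to store only its own bids in the sets $B_i$.

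\begin{algorithm}[ht]
\caption{Price sweep}
\label{alg:sweep}
\textbf{Input:} a table $S$\qquad\textbf{Output:} a table $S'$ and a number $d$
\begin{algorithmic}[1]
\State For each slot $s$, let $e_s$ be its bid in $S$, and fix $i(s)$ as the label of this bid
\State The robot of $e_s$ sets $\pi_s\gets\Delta g\big(e_s\,\big|\,S\setminus\{e_{s'}:i(s')=i(s),\ s'\ge s\}\big)$
\State Share the prices by $MaxCons$; set $B_i\gets\emptyset$ for all $i\in[L]$
\For{$a=1,\dots,n$}
  \For{each slot $s$ and label $l$}
    \State Robot $a$ computes $z\gets\Delta g\big((s,a,l)\,\big|\,S\cup B_{i(s)}\big)$
    \If{$z>(1+\nu)\pi_s$}
      \State $e_s\gets(s,a,l)$,\quad $\pi_s\gets z$,\quad $B_{i(s)}\gets B_{i(s)}\cup\{e_s\}$
    \EndIf
  \EndFor
  \State Share the prices $\pi_s$, tagged with $e_s$, by $MaxCons$
\EndFor
\State $d_i\gets$ total price rise over the slots with $i(s)=i$;\quad $i^*\gets\arg\max_id_i$
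\State $S'\gets S$, with the bid in each slot $s$ of block $i^*$ replaced by $e_s$
\State \Return $S'$ and $d=d_{i^*}$
\end{algorithmic}
\end{algorithm}

In Setting I a table already describes an allocation. In Setting II several robots may hold slots of the same task, and the assignment phase resolves these conflicts. Two tasks are \emph{equivalent} if, for every $c$, their $c$-th slots carry the same robot and the same label. Each equivalence class is assigned as a whole.

In Algorithm \ref{alg:ipta}, $C_{>i}$ is the union of the classes after $C_i$, and $Y_a(J)=\{j:(j,a)\in S|_J\}$. The expectation is over a set $J$ containing each label independently with probability $q$. It is computed exactly as a finite sum, so the algorithm is deterministic.

\begin{algorithm}[ht]
\caption{Decentralised IPTA}
\label{alg:ipta}
\textbf{Input:} $f_a$ at robot $a$; $\T,\A,\epsilon$\qquad\textbf{Output:} disjoint sets $\T_a\subseteq\T$
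\begin{algorithmic}[1]
\State Start from the table with robot $1$ and label $1$ in every slot
\State Run $N$ sweeps, each on the output of the previous one
\State $S\gets$ the input table of a sweep that returned the smallest $d$
\State In Setting I, \Return $\T_a=Y_a([L])$ for all $a$
\State Let $C_1,\dots,C_m$ be the equivalence classes of $S$; set $\T_a\gets\emptyset$ for all $a$
\For{$i=1,\dots,m$}
  \State Each robot computes $\omega_a\gets\E\big[\one_{|J|\le K}\,\Delta f_a\big(C_i\,\big|\,\T_a\cup(Y_a(J)\cap C_{>i})\big)\big]$
  \State Find $a^*=\arg\max_a\omega_a$ by $MaxCons$;\quad $\T_{a^*}\gets\T_{a^*}\cup C_i$
\EndFor
\State \Return $\T_a$ for all $a$
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{theorem}
\label{thm:main}
Let $n\ge2$ and $\epsilon\in(0,1/2]$.
\begin{enumerate}
\item[(i)] Run IPTA in Setting I if $n\ge2/\epsilon$, and in Setting II otherwise. Its optimality bound is at least
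\[
1-\Big(1-\frac1n\Big)^n-\epsilon .
\]
Each robot makes at most $(1/\epsilon)^{O(1/\epsilon)}\,r$ evaluations, and there are at most $O(n/\epsilon^4)+(1/\epsilon)^{O(1/\epsilon)}$ consensus steps.
\item[(ii)] For every $n$, Setting I has optimality bound at least $1-1/e-\epsilon$, with $2^{O(1/\epsilon)}\,r$ evaluations per robot and $O(n/\epsilon^4)$ consensus steps.
\end{enumerate}
Each consensus step uses vectors with $O(r/\epsilon)$ entries. All hidden constants are absolute.
\end{theorem}

We begin with the complexity claims.

\begin{proof}[Proof of the complexity claims]
Let $W=\sum_{k\le K}\binom Lk$. Then $W=2^{O(1/\epsilon)}$ in Setting I, and $W\le(M^2+1)^{10M}=(1/\epsilon)^{O(1/\epsilon)}$ in Setting II. In one sweep a robot computes at most $rM(L+1)$ marginal gains of $g$, each with at most $2W$ evaluations. The assignment phase costs it at most $2rW$ more. Since $N$ is polynomial in $1/\epsilon$, the bounds on evaluations follow.

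The sweeps take $N(n+1)$ consensus steps on vectors of length $rM$. In Setting I, $N=O(\epsilon^{-4})$. Setting II is used only when $n<2/\epsilon$. There the sweeps take $\mathrm{poly}(1/\epsilon)$ steps, and the assignment phase takes $m\le(nL)^M=(1/\epsilon)^{O(1/\epsilon)}$ steps.
\end{proof}

The optimality bound follows from three lemmas. For a table $S$, write $h_k=h_k(S)$. The bids with a fixed slot index $c$ form an allocation, so
\begin{equation}
\label{eq:range}
0=h_0\le h_1\le\dots\le h_K\le Mf^*,\qquad 0\le g(S)\le KMf^*.
\end{equation}
Define the residuals
\[
\phi_k=\frac ML(f^*-h_k)-(h_k-h_{k-1}),\qquad k\in[K].
\]

\begin{lemma}
\label{lem:sweep}
If a sweep with input $S$ returns $S'$ and $d$, then $g(S')\ge g(S)+d$ and
\[
\sum_{k=1}^K\alpha_k\phi_k\le\nu Mf^*+\frac{4MLd}{\nu}.
\]
\end{lemma}

\begin{proof}
Let $S^{-i}$ be $S$ without its bids of label $i$. List the removed bids in slot order, followed by the bids of $B_i$ in order of acceptance. The price set by each listed bid is its marginal gain given $S^{-i}$ and all its predecessors. In particular, the initial prices of block $i$ sum to $g(S)-g(S^{-i})$.

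For $i=i^*$, the table $S'$ consists of $S^{-i}$ and the listed bids that set the final prices. By submodularity, $g(S')-g(S^{-i})$ is at least the sum of those prices, which is $g(S)-g(S^{-i})+d$. This proves the first claim.

The sum of all initial prices is
\begin{align*}
P=\sum_{i=1}^L\big(g(S)-g(S^{-i})\big)
&=\sum_k\frac{\alpha_k}{k}\,\E_{|J|=k}\sum_{i\in J}\big(f(S|_J)-f(S|_{J\setminus\{i\}})\big)\\
&=\sum_k\alpha_k(h_k-h_{k-1})\le Mf^*.
\end{align*}
Let $D=\sum_id_i\le Ld$ and $B=\bigcup_iB_i$. An accepted bid of gain $z$ raises a price by at least $z\nu/(1+\nu)\ge z\nu/2$. Hence
\[
\Delta g(B|S)\le\sum_i\Delta g(B_i|S)\le2D/\nu .
\]
Prices never fall. At the end of the sweep, every bid $e$ for slot $s$ therefore satisfies $\Delta g(e|S\cup B)\le(1+\nu)\pi_s$, because it either belongs to $B$ or was rejected. Apply this to the bids $O_{c,l}=\{((j,c),a,l):(j,a)\in OPT\}$ to obtain
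\begin{equation}
\label{eq:upper}
\Delta g(O_{c,l}|S)\le\Delta g(B|S)+\Delta g(O_{c,l}|S\cup B)\le\frac{2D}{\nu}+(1+\nu)\sum_{j\in\T}\pi_{(j,c)}.
\end{equation}
If $l\in J$, then $(S\cup O_{c,l})|_J$ contains $OPT$. A set $J$ of size $k$ contains a fraction $k/L$ of the labels, so
\begin{equation}
\label{eq:lower}
\frac1L\sum_{l=1}^L\Delta g(O_{c,l}|S)\ge\frac1L\sum_k\alpha_k(f^*-h_k).
\end{equation}
The final prices sum to $P+D$. Combining Eqns.\ (\ref{eq:upper}) and (\ref{eq:lower}) and summing over $c$ gives
\[
\frac ML\sum_k\alpha_k(f^*-h_k)\le\frac{2MD}{\nu}+(1+\nu)(P+D).
\]
Subtracting $P$ gives $\sum_k\alpha_k\phi_k\le\nu P+4MD/\nu$, which proves the second claim.
\end{proof}

Thus a sweep that makes little progress certifies that the weighted sum of the residuals is small. The weights $\alpha_k$ convert this into a bound on value.

\begin{lemma}
\label{lem:table}
The table chosen in line 3 of Algorithm \ref{alg:ipta} satisfies
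\[
\sum_{k=0}^Kb_kh_k\ge\Big(1-\zeta-\exp\Big(-\frac{qLM}{L+M}\Big)-\frac\epsilon4\Big)f^*.
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:sweep} and Eqn.\ (\ref{eq:range}), the smallest $d$ is at most $KMf^*/N$. The choices of $\nu$ and $N$ then give $\sum_k\alpha_k\phi_k\le\epsilon f^*/8+\epsilon f^*/8$.

The definition of $\phi_k$ can be written as $f^*-h_k=\theta(f^*-h_{k-1}+\phi_k)$. Hence
\[
f^*-h_l=\theta^lf^*+\sum_{k=1}^l\theta^{\,l-k+1}\phi_k.
\]
Multiplying by $b_l$ and summing over $0\le l\le K$ yields
\[
(1-\zeta)f^*-\sum_{l=0}^Kb_lh_l=f^*\sum_{l=0}^Kb_l\theta^l+\sum_{k=1}^K\alpha_k\phi_k.
\]
Finally, $\sum_lb_l\theta^l\le(1-q(1-\theta))^L\le\exp(-qLM/(L+M))$.
\end{proof}

\begin{lemma}
\label{lem:round}
In Setting II, the output has value at least $(1-\zeta)\sum_{k=0}^Kb_kh_k$.
\end{lemma}

\begin{proof}
After step $i$ of the assignment phase, let
\[
V_i=\sum_a\E f_a\big(\T_a\cup(Y_a(J)\cap C_{>i})\big).
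\]
Then $V_0=\E f(S|_J)\ge\sum_{k\le K}b_kh_k$, and $V_m$ is the value of the output.

Consider step $i$. Let $z_a(J)$ be the marginal gain in line 7, and let $\bar z_a=\E z_a(J)$. Both $z_a(J)$ and $\one_{|J|\le K}$ are non-negative and non-increasing in $J$. Harris's inequality gives $(1-\zeta)\bar z_a\le\omega_a\le\bar z_a$, and so $\bar z_{a^*}\ge(1-\zeta)\max_a\bar z_a$.

The set $Y_a(J)$ contains either all or none of $C_i$. Suppose that robot $a$ holds $M_a$ slots of each task of $C_i$. The event $C_i\subseteq Y_a(J)$ is non-decreasing in $J$ and has probability at most $1-(1-q)^{M_a}$. Since $\sum_aM_a=M$, concavity shows that these probabilities sum to at most
\[
n\big(1-(1-q)^{M/n}\big)=n(1-e^{-t/n})=1.
\]
A second application of Harris's inequality gives
\[
V_i-V_{i-1}=\bar z_{a^*}-\sum_a\E\big[\one_{C_i\subseteq Y_a(J)}\,z_a(J)\big]
\ge\bar z_{a^*}-\max_a\bar z_a\ge-\frac{\zeta}{1-\zeta}\,\bar z_{a^*}.
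\]
By submodularity, $\bar z_{a^*}$ is at most the actual gain $\Delta f_{a^*}(C_i|\T_{a^*})$ of step $i$. These gains sum to $V_m$. Hence $V_m-V_0\ge-\zeta V_m/(1-\zeta)$, that is, $V_m\ge(1-\zeta)V_0$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem \ref{thm:main}]
We use the fact that $e^{-x}$ is $1$-Lipschitz for $x\ge0$.

In Setting I, $b_L=1$ and $\zeta=0$, and the output has value $h_L$. Also $e^{-L/(L+1)}\le1/e+\epsilon/2$. Lemma \ref{lem:table} gives the bound $1-1/e-3\epsilon/4$, which proves (ii). Since $(1-1/n)^n\ge(1-1/n)/e$, we have $\rho_n\le1-1/e+\epsilon/4$ whenever $n\ge2/\epsilon$. This proves (i) for such $n$.

In Setting II, $t-1/M\le qM\le t$. Therefore
\[
\frac{qLM}{L+M}=qM\,\frac{M}{M+1}\ge t-\frac3M,\qquad
\zeta\le\binom LKq^K\le\Big(\frac{et}{10}\Big)^K\le\frac1M.
\]
Lemmas \ref{lem:table} and \ref{lem:round} give the bound $1-e^{-t}-5/M-\epsilon/4\ge\rho_n-\epsilon$.
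\end{proof}

Since $(1-1/n)^n\le e^{-1-1/(2n)}\le1/e-1/(9n)$, the choice $\epsilon=1/(9n)$ yields the bound $1-1/e$ with no error term. It takes $n^{O(n)}r$ evaluations per robot.

\section{Worst-Case Evaluation}
\label{sec:lower}

This section tests an arbitrary deterministic algorithm against an adversary, in order to show that the cost in Theorem \ref{thm:main}(i) cannot be polynomial in $1/\epsilon$. Here and in the appendix, $n\ge3$ is fixed and all hidden constants depend only on $n$. The auxiliary symbols of Section \ref{sec:alg} are no longer in use.

\subsection{Adversarial Scenario Modelling}

The starting point is the hard instance of \cite{msv,v13}. There, a set containing a fraction $s$ of the tasks appears to be worth about $1-(1-s)^n$, while a hidden allocation gives each robot almost $1$. We subtract a small penalty from sets that avoid some queried set and are far from all the queries before it. Every balanced allocation turns out to contain such a set. As in \cite{jiang}, a cutoff prevents later queries from changing earlier answers, and the hidden optimum is chosen last.

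Assume that $n$ divides $r$. For $X\subseteq\T$ and $c,w\in\mathbb R^\T$, write
\[
\mu(X)=\frac{|X|}{r},\qquad w^X=\one-\one_X,\qquad\langle c,w\rangle=\frac1r\sum_jc_jw_j.
\]
Let $X_1=\emptyset,X_2,\dots,X_Q$ be a list of queried sets, merged over all robots. Put
\[
\lambda=16n,\quad\gamma=\frac{3}{64n^2(\lambda+2)},\quad\beta=\frac{2\ln(2Q)}{\gamma},\quad
\delta=\frac{\kappa}{\beta^2},\quad\eta=\frac{\delta\gamma}{2n\,3^n},
\]
where $\kappa>0$ is a sufficiently small constant depending only on $n$. Thus $\eta=\Theta(1/\ln^2Q)$. The scenario has three components.

$\bullet$ \textit{Tests.} For $1\le\sigma<\tau\le Q$, define
\[
c_{\sigma\tau}=\frac{(1-\mu(X_\sigma))\one_{X_\tau}-\mu(X_\tau\setminus X_\sigma)\one+(\lambda+1)\one_{X_\sigma}}{\lambda+2}\in[-1,1]^\T.
\]
Direct substitution gives
\begin{equation}
\label{eq:zero}
\langle c_{\sigma\tau},w^{X_\sigma}\rangle=0.
\end{equation}
For $w\in[0,1]^\T$, let $x=x(w)$ be the vector with coordinates $x_0=\langle\one,w\rangle$ and $x_{\sigma\tau}=\langle c_{\sigma\tau},w\rangle$. It has at most $Q^2$ coordinates and lies in the convex cone $\mathcal C=\{x:|x_{\sigma\tau}|\le x_0\text{ for all }\sigma<\tau\}$.

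$\bullet$ \textit{Penalty.} For $x\in\mathcal C$ with $x_0>0$, let $\xi_{\sigma\tau}=x_{\sigma\tau}/x_0$ and
\[
E_\tau=\Big(\sum_{\sigma<\tau}e^{-\beta\xi_{\sigma\tau}}\Big)^{-1},\qquad
Z=Q+\sum_{\tau=2}^Q(E_\tau-1)_+^4,\qquad p=\frac1\beta\ln\frac ZQ\ge0,
\]
where $(z)_+=\max\{z,0\}$. Set $\Psi(x)=x_0^n\,p$ and $\Psi(0)=0$.

$\bullet$ \textit{Answers.} Whichever robot asks, the answer to a query $X$ is
\begin{equation}
\label{eq:answer}
1-\max\{\eta,H(w^X)\},\qquad\text{where }H(w)=x_0^n+\delta\,\Psi(x).
\end{equation}

These answers can be given online. At $w^{X_\sigma}\ne0$, Eqn.\ (\ref{eq:zero}) implies that $E_\tau\le1$ for every $\tau>\sigma$. The later terms of $Z$ therefore vanish, and the answer to $X_\sigma$ depends only on $X_1,\dots,X_\sigma$. In particular, the answer to $\emptyset$ is $0$.

The appendix proves that the answers come from a valid instance, as follows.

\begin{lemma}
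\label{lem:real}
Suppose that $r\ge800\,n\,\eta^{-4}\ln(4nQ^3)$. For every list $X_1=\emptyset,X_2,\dots,X_Q$ there are normalised monotone submodular functions $f_1,\dots,f_n$, each agreeing with Eqn.\ (\ref{eq:answer}) on the whole list, such that $f^*\ge n(1-\eta)$.
\end{lemma}

\subsection{Lower Bound Results}

\begin{theorem}
\label{thm:lower}
For every $n\ge3$ there are constants $\kappa_1,\kappa_2>0$ with the following property. Let $Q\ge2$ and $r\ge\kappa_2\ln^9Q$. Every deterministic algorithm for $n$ robots and $r$ tasks that makes at most $Q$ evaluations in total has optimality bound at most
\[
\rho_n-\frac{\kappa_1}{\ln^2Q}.
\]
Consequently, as $\epsilon\to0$, the bound $\rho_n-\epsilon$ requires $2^{\Omega(1/\sqrt\epsilon)}$ evaluations, already on instances with $\mathrm{poly}(1/\epsilon)$ tasks.
\end{theorem}

The proof needs one combinatorial fact. The first query that comes close to one robot's final set supplies a test that penalises another robot's set.

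\begin{lemma}
\label{lem:catch}
Let $R_1,\dots,R_n$ be disjoint sets in the list, with $\mu(R_a)\ge1/(2n)$ for all $a$. Then $\Psi(x(w^{R_b}))\ge\gamma\,3^{-n}$ for some $b$.
\end{lemma}

\begin{proof}
Let $d(R,X)=\mu(R\setminus X)+\lambda\mu(X\setminus R)$. Let $\tau$ be the first index such that $d(R_a,X_\tau)\le\mu(R_a)/2$ for some $a$. It exists because the sets $R_a$ are listed, and $\tau\ge2$ because $X_1=\emptyset$.

Write $U=X_\tau$ and $s=\mu(R_a)$, and let $R=R_b$ for any $b\ne a$. Then
\[
\mu(U)\ge\frac s2,\qquad\mu(U\cap R)\le\mu(U\setminus R_a)\le\frac{s}{32n}.
\]
For $\sigma<\tau$ and $X=X_\sigma$, the choice of $\tau$ gives $d(R,X)>1/(4n)$. Therefore
\begin{align*}
(\lambda+2)\langle c_{\sigma\tau},w^R\rangle
&=(1-\mu(X))\mu(U\setminus R)-\mu(U\setminus X)(1-\mu(R))+(\lambda+1)\mu(X\setminus R)\\
&\ge\mu(U)\big(\mu(R)-\mu(X)\big)-\mu(U\cap R)+(\lambda+1)\mu(X\setminus R)\\
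&\ge\mu(U)\,d(R,X)-\mu(U\cap R)\\
&\ge\frac{s}{8n}-\frac{s}{32n}\ge\frac{3}{64n^2}.
\end{align*}
At $w^R$ we thus have $\xi_{\sigma\tau}\ge\gamma$ for all $\sigma<\tau$, and so $E_\tau\ge e^{\beta\gamma}/Q=4Q$. It follows that $Z/Q\ge(2Q)^2=e^{\beta\gamma}$, that is, $p\ge\gamma$. Finally, $x_0=1-\mu(R)\ge(n-1)/(2n)\ge1/3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By making fewer than $n$ tasks worthless, we may assume that $n$ divides $r$. Replace $Q$ by $Q+n+1$, which affects only the constants. Run the algorithm against the answers in Eqn.\ (\ref{eq:answer}). The list consists of $\emptyset$, the queries, the output sets $R_1,\dots,R_n$, and copies of $\emptyset$ as padding.

For a suitable $\kappa_2$, Lemma \ref{lem:real} applies. It holds for every list, so the algorithm always sees answers from a valid instance. It must therefore stop within its budget and output disjoint sets. Fix the instance that the lemma gives for the completed list, and let $s_a=\mu(R_a)$. The output has value at most
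\[
\sum_a\big(1-(1-s_a)^n\big)-\delta\sum_a\Psi\big(x(w^{R_a})\big).
\]
Subject to $s_a\ge0$ and $\sum_as_a\le1$, the first sum has maximum $n\rho_n$, attained only at $s_1=\dots=s_n=1/n$. If some $s_a\le1/(2n)$, compactness shows that this sum is at most $n\rho_n-\Omega(1)$. Otherwise, Lemma \ref{lem:catch} shows that the subtracted term is at least $\delta\gamma3^{-n}=2n\eta$.

As $\kappa$ is small, the value is at most $n(\rho_n-2\eta)$ in both cases. Its ratio to $f^*$ is at most $(\rho_n-2\eta)/(1-\eta)\le\rho_n-\eta$.
\end{proof}

For fixed $n\ge3$, consider a budget of $r^C$ evaluations with a constant $C>1$. By Theorems \ref{thm:main} and \ref{thm:lower}, the best deterministic bound lies between
\[
\rho_n-O\Big(\frac{\ln\ln r}{\ln r}\Big)\qquad\text{and}\qquad\rho_n-\Omega\Big(\frac1{\ln^2r}\Big),
\]
where the constants now also depend on $C$.

\section{Conclusions}
\label{sec:con}

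This paper raised the deterministic decentralised guarantee of \cite{lst} from $1/2-\epsilon$ to $\rho_n-\epsilon$. For fixed $\epsilon$, the evaluations per robot are linear in the number of tasks, and the number of consensus steps is bounded independently of it. For three or more robots, no deterministic algorithm attains this guarantee at a cost polynomial in $r$ and $1/\epsilon$. The results are theoretical: the constants of IPTA are large, its messages are longer than those of DTTA, and no simulations were performed.

Two questions remain. The first is the true exponent in the dependence on $\epsilon$, which lies between $\epsilon^{-1/2}$ and $\epsilon^{-1}\ln(1/\epsilon)$. The second is whether the weaker bound $1-1/e$ can be attained for task allocation deterministically with $\mathrm{poly}(n,r)$ evaluations. Theorem \ref{thm:lower} does not exclude this.

\begin{thebibliography}{99}
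\bibitem{bf24} N.~Buchbinder and M.~Feldman. Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. \emph{FOCS}, 2024. arXiv:2408.03583.
\bibitem{bf25} N.~Buchbinder and M.~Feldman. Extending the extension: deterministic algorithm for non-monotone submodular maximization. \emph{STOC}, 2025. arXiv:2409.14325.
\bibitem{ck} A.~Chakrabarti and S.~Kale. Submodular maximization meets streaming: matchings, matroids, and more. \emph{Mathematical Programming}, 154, 2015.
\bibitem{flnsz} M.~Feldman, P.~Liu, A.~Norouzi-Fard, O.~Svensson and R.~Zenklusen. Streaming submodular maximization under matroid constraints. \emph{ICALP}, 2022.
\bibitem{fns} M.~Feldman, J.~Naor and R.~Schwartz. A unified continuous greedy algorithm for submodular maximization. \emph{FOCS}, 2011.
\bibitem{fw} Y.~Filmus and J.~Ward. Monotone submodular maximization over a matroid via non-oblivious local search. \emph{SIAM Journal on Computing}, 43(2), 2014.
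\bibitem{fnw} M.~L. Fisher, G.~L. Nemhauser and L.~A. Wolsey. An analysis of approximations for maximizing submodular set functions II. \emph{Mathematical Programming Study}, 8, 1978.
\bibitem{poisson} A.~Ganz Rozenman, A.~Kulik, R.~Schwartz and M.~Singh. A Poisson process for submodular maximization. arXiv:2605.03071, 2026.
\bibitem{harris} T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proceedings of the Cambridge Philosophical Society}, 56, 1960.
\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.
\bibitem{jiang} Z.~Jiang, S.~Chen, H.~Zhang, W.~Yang and S.~Chen. Faster greedy algorithms and a query lower bound for knapsack-constrained monotone submodular maximization. arXiv:2612.21633, 2026.
\bibitem{lst} T.~Li, H.-S. Shin and A.~Tsourdos. Threshold greedy based task allocation for multiple robot operations. arXiv:1909.01239, 2019.
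\bibitem{msv} V.~Mirrokni, M.~Schapira and J.~Vondr\'ak. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. \emph{EC}, 2008.
\bibitem{terao} T.~Terao. Nearly-linear query algorithm for submodular maximization subject to a matroid constraint. arXiv:2611.05021, 2026.
\bibitem{v08} J.~Vondr\'ak. Optimal approximation for the submodular welfare problem in the value oracle model. \emph{STOC}, 2008.
\bibitem{v13} J.~Vondr\'ak. Symmetry and approximability of submodular maximization problems. \emph{SIAM Journal on Computing}, 42(1), 2013.
\end{thebibliography}

\appendix
\section{Analysis of the Objective Functions}

This appendix proves Lemma \ref{lem:real}. We first bound the derivatives of the penalty. We then define a function with a hidden set of high value, check that it is monotone and submodular, and choose the hidden sets.

Vectors carry the maximum norm, and the derivatives $\nabla^s$ carry the induced multilinear norm. The hidden constants do not depend on $\kappa$, $Q$ or $r$.

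\begin{lemma}
\label{lem:smooth}
On $\mathcal C\setminus\{0\}$, the function $\Psi$ is $C^3$ and homogeneous of degree $n$. It satisfies $0\le\Psi(x)\le5x_0^n$ and
\[
\|\nabla^s\Psi(x)\|=O(\beta^{s-1}x_0^{n-s}),\qquad s=1,2,3.
\]
\end{lemma}

\begin{proof}
The function $(z)_+^4$ is $C^3$, and $\xi$ is unchanged when $x$ is scaled. Since $\|\xi\|\le1$, we have $E_\tau\le e^\beta$ and hence $p\le5$.

Call a positive function $F(\xi)$ \emph{tame} if $\|\nabla^sF\|=O(\beta^sF)$ for $s\le3$. Any sum of the functions $e^{-\beta\xi_{\sigma\tau}}$ is tame with constant $1$. By the chain rule its reciprocal is tame, so the $E_\tau$ are tame with a common absolute constant. It follows that $\|\nabla^s(E_\tau-1)_+^4\|=O(\beta^sE_\tau^4)$.

Since $E_\tau^4\le8(E_\tau-1)_+^4+8$, we have $\sum_\tau E_\tau^4\le8Z$, and so $Z$ is tame. Hence $\|\nabla^s\ln Z\|=O(\beta^s)$ and $\|\nabla^sp\|=O(\beta^{s-1})$. On the cone, the $s$-th derivative of $x\mapsto\xi$ has norm $O(x_0^{-s})$. The chain and product rules finish the proof.
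\end{proof}

Fix a set $A\subseteq\T$ of size $r/n$. For $w\in[0,1]^\T$, split $x(w)$ into its rescaled parts outside and inside $A$:
\[
u=\frac{n}{n-1}\,x(w\cdot\one_{\T\setminus A}),\qquad v=n\,x(w\cdot\one_A),\qquad x=u+\frac{v-u}{n}.
\]
The products with indicator vectors are coordinatewise. We have $u,v\in\mathcal C$, with $\|u\|=u_0\le1$ and $\|v\|=v_0\le1$. For $u_0>0$, define
\[
B=\begin{cases}
x_0^n,&v_0\ge(1-\eta)u_0,\\[2pt]
(1-\frac\eta n)^{n-1}\big[(1-\frac1n)\eta\,u_0^n+u_0^{n-1}v_0\big],&v_0\le(1-\eta)u_0.
\end{cases}
\]
As a function of $v_0$, the second expression is the tangent of the first at $(1-\eta)u_0$. Both are homogeneous of degree $n$, so their $u_0$-derivatives also agree there, and $B$ is $C^1$. Next, put
\[
\Lambda=\frac1n\nabla\Psi(u)\cdot v,\qquad\Gamma=\Psi(x)-\Lambda.
\]
Euler's identity $\nabla\Psi(u)\cdot u=n\Psi(u)$ shows that $\Gamma$ is a Taylor remainder:
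\begin{equation}
\label{eq:taylor}
\Gamma=\Psi(x)-\Psi(u)-\nabla\Psi(u)\cdot(x-u).
\end{equation}

Let $z=(v-u)/(\eta u_0)$ and $Y=\beta^{-1}\ln\sum_\alpha(e^{\beta z_\alpha}+e^{-\beta z_\alpha})$, where $\alpha$ ranges over all coordinates of $z$. Since $\ln(2Q^2)/\beta\le\gamma$, we have $\|z\|\le Y\le\|z\|+1/4$. Fix a smooth function $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$, and set $\chi=\chi_0(Y)$. Then $\chi=1$ when $\|z\|\le1/4$, and $\chi=0$ when $\|z\|\ge1$.

The objective function with hidden set $A$ is
\[
f^A(X)=1-\max\{\eta,G(w^X)\},\qquad G=B+\delta(\Lambda+\chi\Gamma).
\]
Lemma \ref{lem:smooth} gives
\begin{equation}
\label{eq:small}
\Lambda+\chi\Gamma=(1-\chi)\Lambda+\chi\Psi(x)=O(u_0^{n-1}),
\end{equation}
so $G$ extends continuously to the points with $u_0=0$.

\begin{lemma}
\label{lem:sub}
The function $f^A$ is monotone submodular, and $f^A(A)=1-\eta$.
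\end{lemma}

\begin{proof}
Work in the open cube $(0,1)^\T$, away from the hyperplane $v_0=(1-\eta)u_0$. Write $D_j=r\,\partial/\partial w_j$. The vectors $D_ju$ and $D_jv$ are constant and have norm $O(1)$. The first vanishes for $j\in A$ and the second for $j\notin A$. We show that $D_jG\ge0$ and $D_iD_jG\ge0$ by comparing each perturbation with $B$.

\emph{The term $\Lambda$.} Let $\Pi=u_0^{n-1}v_0$. On either side of the hyperplane, $B$ is a polynomial in $u_0,v_0$ with non-negative coefficients, and the coefficient of $\Pi$ is $\Omega(1)$. Thus $D_jB=\Omega(D_j\Pi)$ and $D_iD_jB=\Omega(D_iD_j\Pi)$. Lemma \ref{lem:smooth} and $\|v\|=v_0$ give the following orders.
\[
\begin{array}{l|l|l}
\text{indices}&\text{derivative of }\Pi&\text{derivative of }\Lambda\\\hline
j\in A&\Theta(u_0^{n-1})&O(u_0^{n-1})\\
j\notin A&\Theta(u_0^{n-2}v_0)&O(\beta u_0^{n-2}v_0)\\
i,j\in A&0&0\\
i\in A,\ j\notin A&\Theta(u_0^{n-2})&O(\beta u_0^{n-2})\\
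i,j\notin A&\Theta(u_0^{n-3}v_0)&O(\beta^2u_0^{n-3}v_0)
\end{array}
\]
The last row uses $n\ge3$. So each first or second derivative of $\Lambda$ is, in absolute value, at most $O(\beta^2)$ times the same derivative of $B$.

\emph{The term $\chi\Gamma$.} Only points with $\|z\|\le1$ matter. At such points $B=x_0^n$ and $x_0=\Theta(u_0)$, so $D_jB=\Omega(u_0^{n-1})$ and $D_iD_jB=\Omega(u_0^{n-2})$ for all $i,j$. Also $\|x-u\|\le\eta u_0$, and the segment from $u$ to $x$ lies in $\mathcal C$ with zeroth coordinate $\Theta(u_0)$. Differentiating Eqn.\ (\ref{eq:taylor}) gives
\[
D_j\Gamma=\big(\nabla\Psi(x)-\nabla\Psi(u)\big)\cdot D_jx-\nabla^2\Psi(u)[x-u,D_ju].
\]
Apply Lemma \ref{lem:smooth} in turn to Eqn.\ (\ref{eq:taylor}), to this formula, and to $\Gamma=\Psi(x)-\Lambda$. This yields
\[
\Gamma=O(\beta\eta^2u_0^n),\qquad D_j\Gamma=O(\beta\eta u_0^{n-1}),\qquad D_iD_j\Gamma=O(\beta^2u_0^{n-2}).
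\]
As a function of $z$, $Y$ has first and second derivatives of norm $O(1)$ and $O(\beta)$. Moreover, $\|D_jz\|=O(1/(\eta u_0))$ and $\|D_iD_jz\|=O(1/(\eta u_0^2))$. Hence
\[
D_j\chi=O\Big(\frac1{\eta u_0}\Big),\qquad D_iD_j\chi=O\Big(\frac{\beta}{\eta^2u_0^2}\Big).
\]
By the product rule, $D_j(\chi\Gamma)=O(\beta u_0^{n-1})$ and $D_iD_j(\chi\Gamma)=O(\beta^2u_0^{n-2})$. These are again at most $O(\beta^2)$ times the derivatives of $B$.

Since $\delta=\kappa/\beta^2$ with $\kappa$ small, we obtain $D_jG\ge0$ and $D_iD_jG\ge0$. The function $G$ is $C^1$ on the open cube, and each coordinate line meets the excluded hyperplane at most once. So $D_jG$ is non-negative and non-decreasing in every coordinate throughout the open cube. By continuity, $G$ is non-decreasing with increasing differences on the closed cube.

It follows that $X\mapsto1-G(w^X)$ is monotone submodular. Taking the minimum with the constant $1-\eta$ preserves this property.

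At $w^A$ we have $u_0=1$ and $v=0$. There $\Lambda=0$, $\chi=0$ and $G=B\le\eta$, so $f^A(A)=1-\eta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:real}]
Divide the tasks into $k=r/n$ groups of size $n$. In each group, independently, match the tasks to the robots uniformly at random. This gives a partition $A_1,\dots,A_n$ of $\T$.

Fix $A=A_a$, a listed set $X$ and a coordinate $\alpha$. At $w^X$, the number $v_\alpha$ is an average of $k$ independent variables in $[-1,1]$, and its mean is $x_\alpha$. By Hoeffding's inequality, $|v_\alpha-x_\alpha|>\eta^2/20$ has probability at most $2e^{-k\eta^4/800}\le1/(2nQ^3)$. There are at most $nQ^3$ such events, so some partition avoids them all. Fix that partition and let $f_a=f^{A_a}$.

For every robot and every listed set,
\[
\|v-u\|=\frac n{n-1}\|v-x\|\le\frac{3\eta^2}{40}.
\]
If $u_0\ge\eta/3$, then $\|z\|\le1/4$. In this case $\chi=1$ and $B=x_0^n$, so $G=H$. If $u_0<\eta/3$, then $v_0\le\eta/2$. By Lemma \ref{lem:smooth} and Eqn.\ (\ref{eq:small}), both $G$ and $H$ are then $O(\eta^2)$, which is below $\eta$ because $\kappa$ is small. In either case $f_a$ agrees with Eqn.\ (\ref{eq:answer}).

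In particular $f_a(\emptyset)=0$. By Lemma \ref{lem:sub}, each $f_a$ is monotone submodular, and the allocation $A_1,\dots,A_n$ has value $n(1-\eta)$.
\end{proof}

\end{document}
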